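# The Optimal Leading Constant for Geographical Load Balancing with Predictions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider $S$ data centers with convex operating costs, in which starting a server costs at most as much as leaving it idle for $r$ timeslots. With exact predictions of the next $w$ timeslots and fractional server counts, Averaging Fixed Horizon Control (AFHC) is $(1+r/(w+1))$-competitive. We determine how far this guarantee can be improved for long windows. Let $\gamma_1=1/4$, and let $\gamma_S=1-1/S$ for $S\ge2$. When all data centers have the same ratio $r$, no online algorithm, even a randomized one, has competitive ratio below $1+\gamma_Sr/(w+2+2r)$. A new deterministic algorithm attains $1+\gamma_Sr/(w+1)$ for every $w$. For arbitrary fixed ratios $r_1,\dots,r_S$, the optimal competitive ratio is $1+(G+o(1))/w$ as $w\to\infty$, where $G$ is the maximum of $\sum_s r_sp_s(1-p_s)$ over $p\ge0$ with $\sum_sp_s\le1$. Finally, with six data centers and long windows, no deterministic algorithm with integer server counts can match the guarantee of AFHC.**

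## I. Introduction

An Internet-scale service can save energy by moving load among its data centers and putting unused servers to sleep. Waking a server is expensive, so the quality of a provisioning decision depends on future conditions. An operator would therefore like to know how long a forecast is needed to come within a given margin of the optimal cost.

Lin, Liu, Wierman and Andrew [1] gave an upper bound. Let $r$ be the largest ratio of a server's switching cost to its idle cost, and let $w$ be the prediction window. They proved that Averaging Fixed Horizon Control (AFHC) is $(1+r/(w+1))$-competitive for convex operating costs, and that Receding Horizon Control (RHC) has the same guarantee for a single data center. Their lower bounds apply only to RHC.

AFHC has since been extended to noisy predictions [2], ramp constraints [3] and non-convex costs [4]. The work closest to ours is that of Shi, Lin and Jiao [5], who study linear costs with covering constraints. They prove a lower bound for all online algorithms, which for $S\ge2$ behaves like $1+r/(2w)$ as $w$ grows. They also give an algorithm that improves on AFHC when $r$ is large, but loses a factor logarithmic in $S$ when $w$ is large.

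Other results concern different classes of costs. For one data center with no lower bound on the idle cost, the optimal ratio is 2 [6], [7], and a finite window does not help [8]. For a single data center with a hard demand constraint and a fixed cost per running server, a window of about $r$ timeslots gives exact optimality [9]. For smooth, strongly convex costs with quadratic switching costs, the regret decays exponentially in $w$ [10]. To our knowledge, the coefficient $r$ in the guarantee of [1] has been neither improved nor shown to be necessary for any fixed $S$.

This paper identifies the optimal coefficient for every $S$ and all positive switching and idle costs. In Section III-A we prove a lower bound with coefficient

$$G=\max\Big\{\sum_{s=1}^S r_s\,p_s(1-p_s)\;:\;p\ge0,\ \sum_sp_s\le1\Big\},\tag{1}$$

where $r_s$ is the ratio at data center $s$. This is the largest value of a weighted Gini impurity. For equal ratios, $G=r/4$ if $S=1$ and $G=(1-1/S)r$ otherwise.

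The instance behind this bound is simple, and most of our work goes into showing that no instance is asymptotically worse. In Section III-B we introduce Hedged Fixed Horizon Control (HFHC). It has a strictly smaller competitive ratio than AFHC and RHC for every $S$ and $w$, and it attains the coefficient $G$ as $w\to\infty$. For a single data center, where [1] shows that RHC never costs more than AFHC, the worst-case excess cost of both is at least four times that of HFHC.

Section III-C shows that the guarantee of AFHC cannot be extended to deterministic algorithms with integer server counts. Section IV evaluates the bounds in several examples.

## II. Model

We use the general formulation of [1, Section II-D].

### A. Cost optimization problem

Let $x_t\in\mathbb R^S_+$ give the number of active servers at each data center in timeslot $t$, with $x_0=0$. The system seeks to minimize

$$\sum_{t=1}^T\big[h_t(x_t)+d(x_{t-1},x_t)\big],\qquad d(x,y)=\sum_{s=1}^S\beta_s(y_s-x_s)^+.\tag{2}$$

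The operating cost $h_t$ accounts for energy and delay under the best routing of the current load. It is convex and lower semicontinuous. It may take the value $\infty$ to express constraints, but is finite somewhere. As in [1], each active server costs at least $e_{0,s}$ per timeslot, so that

$$h_t(x)\ge e_0\cdot x.\tag{3}$$

There is no load after the horizon: $h_t(x)=e_0\cdot x$ for $t>T$. The constants $\beta_s$ and $e_{0,s}$ are positive and known. We write

$$r_s=\beta_s/e_{0,s},\qquad r=\max_sr_s,\qquad \gamma_1=\tfrac14,\qquad \gamma_S=1-\tfrac1S\quad(S\ge2).$$

Server counts may be fractional, except in Section III-C.

### B. Performance metric

An online algorithm with window $w\ge0$ chooses $x_t$ knowing $h_1,\dots,h_{t+w}$. It is $\rho$-competitive if its cost is at most $\rho\cdot cost(OPT)$ on every input, where $OPT$ is the offline optimum. For a randomized algorithm we use the expected cost on an input fixed in advance. Given $\beta$ and $e_0$, let $CR^*(w)$ be the infimum of the competitive ratios of all online algorithms with window $w$.

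## III. Algorithms and results

We first give the lower bound and then an algorithm that meets it asymptotically. All proofs are in the Appendix.

### A. A lower bound for all online algorithms

As a baseline, an elementary example shows that a better analysis of the algorithms in [1] cannot help.

**Proposition 1.** *Neither RHC nor AFHC has competitive ratio below $1+r/(w+1)$.*

Hence this is the exact ratio of AFHC, and of RHC when $S=1$. Our first theorem limits what any other algorithm can gain.

**Theorem 1.** *For all $S\ge1$ and $w\ge0$, every deterministic or randomized online algorithm has competitive ratio at least*

$$1+\frac{G}{w+2+2r}.$$

For $S\ge2$, the instance has a single source of constant load, constant energy prices, and a hard limit on the load per server. Only the network delays vary. For $S=1$, load may also be dropped at a price.

As in [5], the algorithm must commit to servers one full window before it learns which are useful. In our instance, data center $s$ turns out to be the useful one with probability $p_s$, so choosing it wastes $r_s(1-p_s)$ in expectation. The initial delays are set so that every choice has the same expected total cost. The online algorithm then loses $\sum_sp_sr_s(1-p_s)$ whatever it does.

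### B. Hedged Fixed Horizon Control

AFHC averages planners that each optimize over one block of timeslots and attach no value to the servers left on at its end. We instead steer each block toward an *anchor*, a state chosen to minimize the worst regret over all futures.

For $u\le v$, define the cost of going from state $a$ to state $b$ while serving timeslots $u+1,\dots,v$:

$$C_{u,v}(a,b)=\min_{y:\;y_u=a}\ \sum_{t=u+1}^v\big[h_t(y_t)+d(y_{t-1},y_t)\big]+d(y_v,b).\tag{4}$$

In particular, $C_{u,u}=d$. Let $W_u(b)=C_{0,u}(0,b)$ be the work function. Given an integer $L\ge0$, the regret of passing through $a$ after timeslot $u$ is

$$R_u(a)=\sup_{b\ge0}\big[W_u(a)+C_{u,u+L}(a,b)-W_{u+L}(b)\big].\tag{5}$$

For $u\ge1$, the anchor $a_u$ is a minimizer of $R_u$. It depends only on $h_1,\dots,h_{u+L}$. We set $a_0=0$.

**Algorithm 1** (Hedged Fixed Horizon Control: HFHC($L$))**.** *Let $0\le L\le(w+1)/2$ and $K=w+1-L$. For $k=1,\dots,K$, version $k$ has block boundaries $0,k,k+K,k+2K,\dots$. Given consecutive boundaries $u<v$, it computes $a_v$ at timeslot $u+1$ and follows a minimizer of $C_{u,v}(a_u,a_v)$ in timeslots $u+1,\dots,v$. HFHC($L$) plays the average of the $K$ versions.*

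The algorithm is online because $v+L\le u+1+w$. Anchors serve only as boundary conditions, and need not be feasible states.

The averaging of staggered blocks is from [1]. Joining blocks at prescribed states is the idea of Synchronized FHC [4], which uses minimizers of the operating cost. Work functions go back to metrical task systems [11], and Sellke [12] chases convex functions using a different center of the work function, its Steiner point. Our contribution is the anchor (5) and the sharp bounds on its total regret.

**Theorem 2.** *For all $S\ge1$ and $w\ge0$, HFHC(0) is $\big(1+\frac{\gamma_Sr}{w+1}\big)$-competitive.*

When all ratios are equal, $G=\gamma_Sr$, so Theorems 1 and 2 differ only by a shift of $2r+1$ timeslots in the window.

The difficulty in proving Theorem 2 is that an anchor may hedge against a future in which far more servers are active than $OPT$ ever uses. Its regret therefore cannot be charged to the servers of $OPT$, as is done in [1]. We charge it to a potential defined by an optimization over random schedules.

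For unequal ratios, $G$ can be smaller than $\gamma_Sr$. To reach it, we use a vanishing fraction of the window to look past each anchor.

**Theorem 3.** *Let $n=\lceil r\rceil$, $w\ge4n$ and $L=\lceil\sqrt{nw}\,\rceil$. Then HFHC($L$) is $\big(1+\frac{G}{(\sqrt w-\sqrt n)^2}\big)$-competitive.*

Together, Theorems 1 and 3 give the optimal coefficient.

**Corollary 1.** *For every fixed $S$, $\beta$ and $e_0$,*

$$\lim_{w\to\infty}w\,\big(CR^*(w)-1\big)=G.$$

### C. Integer provisioning

Averaging produces fractional server counts. One can avoid them by following a single, uniformly random planner of AFHC restricted to integer plans. The argument of [1, Lemma 1] then gives the ratio $1+r/(w+1)$ in expectation against the integer optimum; see also [4]. Without either averaging or randomization, this guarantee is unattainable.

**Theorem 4.** *Let $S=6$, with $e_{0,s}=1$ and $\beta_s=r$ for all $s$. Every deterministic online algorithm for (2) with integer server counts has competitive ratio at least*

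$$1+\big(\sqrt5-1-o(1)\big)\frac rw$$

*as $w\to\infty$ with $r$ fixed, even against the best integer schedule.*

Since $\sqrt5-1>1.23$, this exceeds the ratio of AFHC for all large $w$. The instance uses general convex constraints on the server counts, and we do not claim that its constant is optimal.

## IV. Case studies

The examples below evaluate our worst-case bounds; they are not trace-driven experiments.

### A. Equal ratios

Suppose timeslots last ten minutes and a start-up costs one idle hour, so that $r=6$. The table shows the worst-case excess over $cost(OPT)$ for forecasts of half an hour and of about a day.

| $S$ | $w$ | Any algorithm, at least | HFHC(0), at most | AFHC |
|---|---|---|---|---|
| 1 | 3 | 8.8% | 37.5% | 150% |
| 2 | 3 | 17.6% | 75% | 150% |
| 10 | 3 | 31.7% | 135% | 150% |
| 1 | 143 | 0.95% | 1.05% | 4.17% |
| 2 | 143 | 1.91% | 2.09% | 4.17% |
| 10 | 143 | 3.43% | 3.75% | 4.17% |

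For any common ratio $r$, the shortest window that permits a competitive ratio of $1+\epsilon$ lies between $\gamma_Sr/\epsilon-2r-2$ and $\gamma_Sr/\epsilon$. The width of this interval is independent of $\epsilon$ and $S$.

### B. Unequal ratios

For two data centers, (1) gives $G=(r_1+r_2)/4$. For any $S\ge2$, the maximizer is $p_s=\frac12(1-\theta/r_s)^+$, where $\theta\ge0$ makes the $p_s$ sum to one. Data centers with $r_s\le\theta$ therefore have no effect on the coefficient.

Next, suppose that one data center has ratio $r$ and all others have ratio at most $\alpha r$. Then

$$\frac r4\le G\le r\max_{0\le p\le1}(1-p)(p+\alpha)\le\frac{(1+\alpha)^2}{4}\,r.$$

If $\alpha$ is small, the coefficient of AFHC is thus about four times the optimum, however many data centers there are.

## V. Concluding Remarks

With fractional provisioning, the coefficient $\max_s\beta_s/e_{0,s}$ in the guarantee of [1] can be lowered to $G$ and no further. For long windows, AFHC is nearly optimal when there are many data centers with similar ratios. It can be improved substantially when there are few data centers or when one has a much larger ratio than the rest.

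Our bounds leave a gap when $w$ is at most of order $r$. We also do not know whether $1+G/(w+1)$ is achievable for every $w$ with unequal ratios. The anchors depend on the whole history, and we have not studied how to compute them efficiently. Finally, our guarantees require positive idle costs, as do those of [1], so they do not cover servers powered entirely by free renewable energy.

## References

[1] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. IGCC*, 2012.

[2] N. Chen, A. Agarwal, A. Wierman, S. Barman, and L. L. H. Andrew, "Online convex optimization using predictions," in *Proc. ACM SIGMETRICS*, 2015.

[3] M. Badiei, N. Li, and A. Wierman, "Online convex optimization with ramp constraints," in *Proc. IEEE CDC*, 2015.

[4] Y. Lin, G. Goel, and A. Wierman, "Online optimization with predictions and non-convex losses," arXiv:1911.03827.

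[5] M. Shi, X. Lin, and L. Jiao, "Combining regularization with look-ahead for competitive online convex optimization," in *Proc. IEEE INFOCOM*, 2021.

[6] N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein, "A 2-competitive algorithm for online convex optimization with switching costs," in *Proc. APPROX*, 2015.

[7] A. Antoniadis and K. Schewior, "A tight lower bound for online convex optimization with switching costs," in *Proc. WAOA*, 2017.

[8] S. Albers and J. Quedenfeld, "Optimal algorithms for right-sizing data centers," arXiv:1807.05112.

[9] T. Lu, M. Chen, and L. L. H. Andrew, "Simple and effective dynamic provisioning for power-proportional data centers," *IEEE Trans. Parallel Distrib. Syst.*, 2013.

[10] Y. Li, G. Qu, and N. Li, "Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit," arXiv:1801.07780.

[11] A. Borodin, N. Linial, and M. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, no. 4, 1992.

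[12] M. Sellke, "Chasing convex bodies optimally," in *Proc. SODA*, 2020.

[13] M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska, "Dynamic right-sizing for power-proportional data centers," in *Proc. IEEE INFOCOM*, 2011.

## Appendix

### A. Notation and preliminaries

For $x\in\mathbb R^S_+$ and $Z\subseteq\{1,\dots,S\}$, write $|x|=\sum_sx_s$ and $x(Z)=\sum_{s\in Z}x_s$. The coordinatewise minimum is $x\wedge y$. Let $g_u(y)$ be the cost of schedule $y$ in the first $u$ timeslots, and let $O_u=\min_yg_u(y)=W_u(0)$. Then $O_u$ is nondecreasing and equals $cost(OPT)$ for $u\ge T$.

By (3) and lower semicontinuity, the minimum in (4) is attained. The function $C_{u,v}$ is finite, convex and Lipschitz. The triangle inequality for $d$ gives

$$C_{u,v}(a,b)=\min_z\big[C_{u,t}(a,z)+C_{t,v}(z,b)\big],\qquad u\le t\le v.\tag{6}$$

Hence the bracket in (5) is nonnegative. For $b=0$ it is at least $\beta\cdot a-O_{u+L}$, since $W_u(a)\ge\beta\cdot a$. As $R_u$ is lower semicontinuous, the anchor exists. Write $R_u^*=R_u(a_u)$.

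**Lemma 1.** *The cost of HFHC($L$) is at most $cost(OPT)+\frac1K\sum_{u\ge1}R^*_u$.*

*Proof:* Fix a version $k$. By the triangle inequality, its cost is at most the sum of $C_{u,v}(a_u,a_v)$ over its blocks, up to the first boundary $N\ge T$. The first term is $W_k(a_k)$.

Every later block has $v=u+K\ge u+L$. By (6), there is a $b$ with $W_v(a_v)=W_{u+L}(b)+C_{u+L,v}(b,a_v)$. Then

$$\begin{aligned}W_u(a_u)+C_{u,v}(a_u,a_v)&\le W_u(a_u)+C_{u,u+L}(a_u,b)+C_{u+L,v}(b,a_v)\\&\le R_u^*+W_v(a_v).\end{aligned}$$

Taking $b=0$ in (5) also gives $W_N(a_N)\le R_N^*+cost(OPT)$. Telescoping, version $k$ costs at most $cost(OPT)+\sum_{j\ge0}R^*_{k+jK}$. Average over $k$ and use the convexity of (2). ∎

We bound $R_u^*$ using a standard form of the minimax theorem.

**Lemma 2.** *Let $\{f_i\}$ be continuous convex functions on $\mathbb R_+^S$, one of which has bounded sublevel sets. If $\inf_a\mathbb Ef_I(a)\le\rho$ for every finitely supported random index $I$, then some $a$ has $f_i(a)\le\rho$ for all $i$.*

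*Proof:* Otherwise, compactness gives $\epsilon>0$ and indices $i_1,\dots,i_m$ such that $\max_jf_{i_j}>\rho+\epsilon$ everywhere. The convex set of vectors that dominate $(f_{i_j}(a))_j$ for some $a$ is then disjoint from $(-\infty,\rho+\epsilon]^m$. A separating hyperplane gives probabilities with $\mathbb Ef_I\ge\rho+\epsilon$ everywhere, a contradiction. ∎

### B. Proof of Theorem 2

Write $\gamma=\gamma_S$. The constant comes from the following inequality.

**Lemma 3.** *Let $X\in\mathbb R_+^S$ be random with finite mean $m$, and let $\kappa_s(z)=\mathbb E\min(z,X_s)$. Let $\ell\in[0,1]^S$ and $q\in[0,1]$ satisfy $|\ell|\le S-q$. If*

$$\sum_s\big[\ell_sX_s-\gamma\kappa_s(X_s)\big]\ge D\quad\text{almost surely},$$

*then $qD\le\gamma\,\ell\cdot m$.*

*Proof:* We may assume $D>0$. Let $\phi_s(z)=\ell_sz-\gamma\kappa_s(z)$. Indices with $\ell_s=0$ have $\phi_s\le0$, so we omit them. Each remaining $\phi_s$ is convex and continuous, vanishes at zero, and tends to infinity. Choose $z_s>0$ with $\phi_s(z_s)=D$. Then $\phi_s(z)\le Dz/z_s$ on $[0,z_s]$.

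It follows that $\sum_s\min(X_s,z_s)/z_s\ge1$ almost surely. This is immediate if some $X_s\ge z_s$, and otherwise follows from the hypothesis. Taking expectations,

$$1\le\sum_s\frac{\kappa_s(z_s)}{z_s}=\sum_s\frac{\ell_s\kappa_s(z_s)}{D+\gamma\kappa_s(z_s)}\le\sum_s\frac{\ell_sm_s}{D+\gamma m_s}.\tag{7}$$

Put $\xi_s=\gamma m_s/D$ and $\theta=1/\max(S,2)$, so that $\gamma=(1-\theta)^2+\theta^2(S-1)$. The Cauchy–Schwarz inequality gives $\xi/(1+\xi)\le(1-\theta)^2\xi+\theta^2$ for every real $\xi\ge0$. Multiplying (7) by $\gamma$, we obtain

$$(1-\theta)^2+\theta^2(S-1)\le(1-\theta)^2\sum_s\ell_s\xi_s+\theta^2(S-q).$$

Since $\theta\le1/2$, this yields $\sum_s\ell_s\xi_s\ge1-\frac{\theta^2}{(1-\theta)^2}(1-q)\ge q$. ∎

For the rest of this subsection, rescale each coordinate so that $\beta_s=1$. Then $h_t(x)\ge|x|/r$. Following [13], we also consider the cost when switching is charged at power-down:

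$$\tilde g_u(y)=g_u(y)-|y_u|=\sum_{t=1}^u\big[h_t(y_t)+|(y_{t-1}-y_t)^+|\big].$$

Define the potential

$$\Phi_u=\min_Y\Big\{\mathbb E\,\tilde g_u(Y)+\frac\gamma2\,\mathbb E\,|Y_u\wedge Y'_u|\Big\},\tag{8}$$

where $Y=(Y_1,\dots,Y_u)$ is a random schedule and $Y'$ is an independent copy. We have $\Phi_0=0$. Taking $Y$ to be a fixed minimizer of $g_u$ shows that $\Phi_u\le O_u$.

The minimum in (8) is attained. Indeed, the objective is lower semicontinuous under weak convergence, and its sublevel sets are tight because $\tilde g_u(y)\ge\sum_t|y_t|/r$. In the next two lemmas, $u\ge1$ is fixed, $Y$ is a minimizer, and $m=\mathbb EY_u$, which is finite.

**Lemma 4.** *$|m|\le r(\Phi_u-\Phi_{u-1})$.*

*Proof:* Use the first $u-1$ timeslots of $Y$ as a candidate for $\Phi_{u-1}$. Let $\Delta=\mathbb E|(Y_{u-1}-Y_u)^+|$. The first term of (8) falls by $\mathbb Eh_u(Y_u)+\Delta$. The second rises by at most $\gamma\Delta$, because

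$$Y_{u-1}\wedge Y'_{u-1}\le Y_u\wedge Y'_u+(Y_{u-1}-Y_u)^++(Y'_{u-1}-Y'_u)^+.$$

Since $\gamma\le1$, we get $\Phi_u-\Phi_{u-1}\ge\mathbb Eh_u(Y_u)\ge|m|/r$. ∎

**Lemma 5.** *For $L=0$, we have $R_u^*\le\gamma|m|$.*

*Proof:* Let $\kappa_s(z)=\mathbb E\min(z,Y_{u,s})$. Mix the law of $Y$ with a point mass at a schedule $y$, and differentiate (8) at mixing weight zero. This gives

$$\tilde g_u(y)+\gamma\sum_s\kappa_s(y_{u,s})\ge\eta\quad\text{for all }y,\tag{9}$$

where $\eta$ is the expectation of the left side at $y=Y$. Consequently, equality holds almost surely at $y=Y$.

Since $d(a,b)=\max_Z[b(Z)-a(Z)]$, we have $R_u=\max_Zf_Z$, where

$$f_Z(a)=W_u(a)-a(Z)-\psi(Z),\qquad\psi(Z)=\inf_b\,[W_u(b)-b(Z)].$$

The function $f_\emptyset$ has bounded sublevel sets. Let $Z$ be random, and put $p_s=\Pr(s\in Z)$, $q=\Pr(Z\ne\emptyset)$ and $A=\inf_a[W_u(a)-p\cdot a]$. By Lemma 2, it suffices to prove that $A-\mathbb E\psi(Z)\le\gamma|m|$.

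We first bound $\psi$ from below. For any schedule $y$ and state $b$,

$$g_u(y)+d(y_u,b)-b(Z)\ge\tilde g_u(y)+\sum_{s\notin Z}y_{u,s}\ge\eta-\gamma\,m(Z).$$

The last step uses (9), with $\kappa_s\le m_s$ for $s\in Z$ and $\gamma\kappa_s(z)\le z$ for $s\notin Z$. Thus $\psi(Z)\ge\eta-\gamma m(Z)$. Also $\psi(\emptyset)\ge A$, so

$$A-\mathbb E\psi(Z)\le q(A-\eta)+\gamma\,p\cdot m.\tag{10}$$

We next bound $A$ from above. Put $\ell_s=1-p_s$, so that $|\ell|=S-\mathbb E|Z|\le S-q$. By the equality case of (9), almost surely

$$A\le g_u(Y)-p\cdot Y_u=\eta+\sum_s\big[\ell_sY_{u,s}-\gamma\kappa_s(Y_{u,s})\big].$$

Lemma 3 gives $q(A-\eta)\le\gamma\,\ell\cdot m$. Substituting into (10) completes the proof. ∎

*Proof of Theorem 2:* By Lemmas 4 and 5, $\sum_{u=1}^NR^*_u\le\gamma r\Phi_N\le\gamma r\cdot cost(OPT)$ for every $N$. Apply Lemma 1 with $K=w+1$. ∎

### C. Proof of Theorem 3

We return to the original units. The constant $G$ enters through an inequality that is invariant under scaling.

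**Lemma 6.** *For every finitely supported random $X\in\mathbb R_+^S$ with mean $m$,*

$$\mathbb E\,\frac{d(m,X)}{e_0\cdot X}\le G,\qquad\text{where }0/0=0.$$

*Proof:* For $X\ne0$, the ratio is a weighted average of the numbers $r_s(1-m_s/X_s)^+$ over the indices with $X_s>0$. It is therefore at most their maximum. Let $A_s$ be the event that this maximum is positive and is first attained at $s$, and let $p_s=\Pr(A_s)$. These events are disjoint. By Cauchy–Schwarz, $p_s^2\le m_s\,\mathbb E[\mathbf 1_{A_s}/X_s]$. Hence the expectation is at most $\sum_sr_s(p_s-p_s^2)\le G$. ∎

**Lemma 7.** *If $L>n=\lceil r\rceil$, then $R^*_u\le\frac{G}{L-n}(O_{u+L}-O_u)$.*

*Proof:* Let $v=u+L$, and let $b$ be a finitely supported random state. For each value of $b$, let $Y$ be a schedule attaining $W_v(b)$. Put $\bar Y=\mathbb EY$ and

$$F=W_u(\bar Y_u)+C_{u,v}(\bar Y_u,b)-W_v(b),\qquad V=\mathbb EF.$$

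By Lemma 2, it suffices to show that $(L-n)V/G\le O_v-O_u$. We may assume $V>0$. Let $P_t=g_{t-1}(Y)+d(Y_{t-1},Y_t)$ be the cost incurred by $Y$ just before it pays $h_t$, and let $\tau=v-n+1$.

*Step 1: $P_\tau-P_{u+1}\le O_v-O_u$.* Clearly $P_{u+1}\ge O_u$. Next,

$$g_v(Y)+d(Y_v,b)=W_v(b)\le O_v+\beta\cdot b\le O_v+\beta\cdot Y_v+d(Y_v,b),$$

so $g_v(Y)\le O_v+\beta\cdot Y_v$. With $z=Y_\tau\wedge\dots\wedge Y_v$, we also have

$$g_v(Y)-P_\tau\ge n\,e_0\cdot z+\beta\cdot(Y_v-z)\ge\beta\cdot Y_v.$$

Together these give $P_\tau\le O_v$.

*Step 2: splicing.* For $u<t\le v$, consider the schedule that follows $\bar Y$ through timeslot $t-1$ and $Y$ afterwards. It passes through $\bar Y_u$. The triangle inequality and Jensen's inequality give

$$F\le g_{t-1}(\bar Y)+d(\bar Y_{t-1},Y_t)-P_t\le\mathbb EP_t-P_t+d(\bar Y_t,Y_t).$$

In terms of $Q_t=F+P_t$, this says

$$Q_t-\mathbb EQ_t+V\le d(\bar Y_t,Y_t).\tag{11}$$

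*Step 3: a potential that grows at rate $V/G$.* Define

$$\Psi_t=\max\Big\{\mathbb E\big[\omega Q_t-\tfrac V2\omega^2\big]:\ \omega\ge0,\ \mathbb E\omega=1\Big\},$$

where $\omega$ ranges over functions of $b$. The maximizer is $\omega_t=(Q_t-\eta_t)^+/V$, where $\eta_t$ solves $\mathbb E(Q_t-\eta_t)^+=V$. Since $\eta_t\ge\mathbb EQ_t-V$, inequality (11) gives $V\omega_t\le d(\bar Y_t,Y_t)$. In particular, $\omega_t=0$ whenever $Y_t=0$. By Cauchy–Schwarz and Lemma 6,

$$1=(\mathbb E\omega_t)^2\le\mathbb E[\omega_t\,e_0\cdot Y_t]\ \mathbb E\frac{\omega_t}{e_0\cdot Y_t}\le\frac GV\,\mathbb E[\omega_t\,e_0\cdot Y_t].$$

For $u<t<\tau$ we have $Q_{t+1}-Q_t\ge h_t(Y_t)\ge e_0\cdot Y_t$. Using $\omega_t$ as a candidate for $\Psi_{t+1}$ therefore gives $\Psi_{t+1}-\Psi_t\ge V/G$. Summing these $L-n$ inequalities and applying Step 1,

$$(L-n)\frac VG\le\Psi_\tau-\Psi_{u+1}\le\mathbb E[\omega_\tau(P_\tau-P_{u+1})]\le O_v-O_u.\qquad∎$$

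*Proof of Theorem 3:* Since $w\ge4n$, we have $2n\le L\le\lceil w/2\rceil\le(w+1)/2$. Also $\sum_{u\ge1}(O_{u+L}-O_u)\le L\cdot cost(OPT)$. Lemmas 1 and 7 bound the competitive ratio by

$$1+\frac{G\,L}{(L-n)(w+1-L)}.$$

The theorem follows from $L/(L-n)\le\sqrt w/(\sqrt w-\sqrt n)$ and $w+1-L\ge\sqrt w(\sqrt w-\sqrt n)$. ∎

### D. Instances for the lower bounds

For Theorem 1 and Proposition 1, rescale each coordinate so that $e_{0,s}=1$ and $\beta_s=r_s$.

*Proof of Theorem 1:* Let $p$ attain (1), and put $p_0=1-\sum_{s\ge1}p_s$ and $r_0=0$. Draw $\sigma\in\{0,\dots,S\}$ with $\Pr(\sigma=s)=p_s$.

One unit of load arrives in each of $T=w+2$ timeslots. A routing $\lambda$ is a probability vector on $\{0,\dots,S\}$, where $\lambda_0$ is the load dropped. Define the convex operating costs

$$h_t(x)=|x|+\min_\lambda\Big\{\lambda_0+\sum_{s=0}^S\delta_{t,s}\lambda_s\ :\ \lambda_s\le x_s\text{ for }s\ge1\Big\},$$

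with nonnegative delay costs

$$\delta_{1,s}=r-r_s(1-p_s),\qquad\delta_{t,s}=0\ \ (1<t<T),\qquad\delta_{T,s}=r\,\mathbf 1_{s\ne\sigma}.$$

If $S\ge2$ then $p_0=0$, since otherwise some $p_s<1/2$ could be increased in (1). In that case we may forbid dropping load without changing what follows.

Fix an online algorithm, and let $\lambda$ and $\lambda'$ be its routings in timeslots $1$ and $T$. As $h_T$ is not visible in timeslot 1, $\lambda$ is independent of $\sigma$.

Energy and dropped load cost at least 1 in every timeslot. The switching cost is at least $\sum_{s\ne\sigma}r_s\lambda_s+r_\sigma\lambda'_\sigma$, and the final delay cost is $r(1-\lambda'_\sigma)\ge r_\sigma(1-\lambda'_\sigma)$. The total is therefore at least

$$T+\sum_s\delta_{1,s}\lambda_s+\sum_{s\ne\sigma}r_s\lambda_s+r_\sigma.$$

Because $\delta_{1,s}+r_s(1-p_s)=r$ for every $s$, this has expectation $B=T+r+\mathbb Er_\sigma$.

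Offline, using option $\sigma$ throughout costs at most $T+\delta_{1,\sigma}+r_\sigma$, which has expectation $B-G$. For some value of $\sigma$, the ratio is thus at least $B/(B-G)\ge1+G/(w+2+2r)$. ∎

*Proof of Proposition 1:* Suppose $r_1=r$, fix $0<\alpha<r/(w+1)$, and let $h_t(x)=|x|+(1+\alpha)(1-x_1)^+$ for $1\le t\le T$.

RHC and each planner of AFHC minimize the cost of $w+1$ timeslots from their current state. Starting from zero, a plan whose first coordinate peaks at $z>0$ saves at most $(w+1)\alpha z$ in operating cost and pays at least $rz$ for switching. Using other coordinates only adds cost. Both algorithms therefore stay at zero and pay $(1+\alpha)T$, while $cost(OPT)\le T+r$. Let $T\to\infty$ and then $\alpha\to r/(w+1)$. ∎

*Proof of Theorem 4:* Let $c=\sqrt5-1$, so that $c(1+c/2)=2$, and assume $w\ge1$. Split the data centers into three pairs. Let $v_i(N)$ be the state with one server at the first member of pair $i$, $N-1$ servers at the second, and none elsewhere. Put $N_t=\lceil w+ct\rceil$ for $1\le t\le w+2$, and $N_t=w$ afterwards.

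For a set $I_t$ of available pairs, let $h_t(x)=|x|$ on the convex hull of $\{v_i(N_t):i\in I_t\}$, and $h_t(x)=\infty$ elsewhere. The weights of a convex combination appear as the first coordinates of the pairs. The only integer points of the hull are thus its vertices, and an algorithm with finite cost uses exactly one pair in each timeslot.

Set $I_t=\{1,2,3\}$ for $t\le w+1$. Relabel so that the algorithm uses pair 1 in timeslot 1, and set $I_t=\{2,3\}$ from timeslot $w+2$ on. The algorithm first leaves pair 1 at some $\tau\in[2,w+2]$, say for pair 2. It has not yet seen timeslot $T=\tau+w+1$, so we may end the instance there with $I_T=\{3\}$. This forces a second change of pair.

Staying in pair 3 is feasible and costs

$$B=\sum_{t=1}^TN_t+rN_{w+2}=wH+O\big((1+r)w\big),\qquad H=(1+c/2)w+\tau-1.$$

The algorithm pays the same operating cost as this schedule. When it changes pair at time $t$, it pays $rN_t$ for switching instead of $r(N_t-N_{t-1})^+$, an excess of $r\min(N_{t-1},N_t)$. The two changes give a total excess of at least

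$$r\big(w+c(\tau-1)\big)+rw=crH.$$

Since $H\ge w$, the competitive ratio is at least $1+crH/B\ge1+cr/(w+O(1+r))$. ∎
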